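\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{asu}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cG}{\mathcal G}

\title{\normalfont A Short Convergence Proof for Greedy Budgeted\\ Data Acquisition from Multiple Loggers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of dividing a budget among logging policies with different prices, so that
each of several target policies can be evaluated accurately. \citet{biswas2026} proved that their
\textit{Adaptive Greedy} rule approaches the minimax design almost surely, at a polynomial rate, by
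analyzing it as an inexact Frank--Wolfe method. We give a short, self-contained proof of their
theorem. The proof follows a single number, the reciprocal of the smoothed worst-target variance. No
purchase lowers this number, and by the Cauchy--Schwarz inequality a greedy purchase raises it at
nearly the optimal rate per unit of cost. Summing the increments gives both the convergence and the
rate. The same argument allows weaker conditions on the tuning constants and on the estimation error.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Off-policy evaluation uses data recorded under one decision rule to estimate how well another would
perform. When several logging policies, or loggers, are available, the accuracy of such an estimate
depends on how many observations each of them contributes \citep{agarwal2017,kallus2021}. An analyst
who pays a different price for each logger therefore faces a design problem, and its solution depends
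on reward moments that are learned only as the data arrive.

\citet{biswas2026} address this problem with a sequential rule called Adaptive Greedy. The rule
places exponential weights on the target policies and buys from the logger whose weighted estimated
variance reduction is largest relative to its price. It switches to forced sampling when some relevant
action is poorly covered. Their main theorem says that the purchased design converges to the one
minimizing the largest target variance, and it gives a rate.

Their proof, which is the only one we know of, views the cost-normalized design as an approximate
Frank--Wolfe iterate. This requires comparing discrete gains with gradients and bounding the Hessian
of a smoothed criterion. Since the Hessian can blow up as coverage vanishes, coverage must be bounded
below throughout each block of forced steps. Forced steps can also increase the normalized criterion,
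which leads to a recursion with two regimes. Altogether, the argument uses ten lemmas and three
propositions.

We work with the unnormalized counts, for which more data can never hurt. This simplifies the proof
in three ways. First, a single inequality for the increments of a reciprocal variance replaces the
gradient and Hessian estimates, and its sum telescopes. Second, forced purchases need only be counted,
and the last purchases before the budget runs out can be ignored. Third, the error in the exponential
weights enters as a factor close to one, so it is not amplified by poor coverage. The resulting proof
uses one proposition and one lemma, and it reaches the same conclusions under weaker conditions.

\subsection{Related Work}\label{sec:related-work}

The model, the algorithm, the four assumptions, and the conclusions of Theorem~\ref{thm:main} are due
to \citet{biswas2026}, whose analysis follows the conditional-gradient tradition
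\citep{frank1956,wynn1970}. We keep three ideas from their proof: the comparison with a run that has
no budget limit, the bound on the number of forced purchases through the smallest count, and the use
of quadratic growth to pass from the criterion to the design and then to its coverage. Each is
derived below, and none of their results is assumed.

Our main tools come from the analysis of greedy algorithms. \citet{madan2019} compare greedy and
local-search designs with a convex relaxation. The closest calculation to ours is that of
\citet{mussmann2026}, who applies the Cauchy--Schwarz inequality to increments of the reciprocal
A-optimality criterion and obtains an approximation ratio for greedy subset selection. The step from a
decrease proportional to the squared objective to a bound of order $1/t$ is classical in greedy
approximation \citep{devore1996}. These works concern a single known objective. Here the objective is
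a maximum of estimated variances, the smoothing changes over time, and some steps are not greedy.

To handle the maximum, we use the entropy representation of the log-sum-exp function, as in
\citet{nesterov2005}. Tracking this function up to multiplicative errors, and finding a good increment
by averaging against an optimal solution, are standard in packing and covering algorithms
\citep{young2001}. Our comparison of the weights before and after a purchase resembles the
be-the-leader argument of online learning \citep{kalai2005}.

\section{Preliminaries}\label{sec:prelim}

An observation from logger $k\in\{1,\ldots,K\}$ costs $c_k$. It consists of a context $X\sim P_X$, an
action drawn from $\mu_k(\cdot\mid X)$ on a finite set $\mathcal A$, and a reward $R$. Given context
$x$ and action $a$, the reward has mean $q(x,a)$ and variance $\sigma^2(x,a)$, whichever logger is
used. We take $K\ge2$, since for $K=1$ there is only one design and Theorem~\ref{thm:main} is trivial.

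\begin{asu}\label{ass:known}
The loggers and their costs are known. The smallest and largest costs satisfy
$0<c_{\min}\le c_{\max}<\infty$, and $|R|$ is almost surely bounded by a constant $R_{\max}$.
\end{asu}

For target policies $\pi_1,\ldots,\pi_M$, put
\[
V_j=\operatorname{Var}\Big\{\sum_a\pi_j(a\mid X)q(X,a)\Big\},
\qquad
W_j(x,a)=\pi_j(a\mid x)^2\sigma^2(x,a).
\]
Let $\mathcal S$ be the set of pairs $(x,a)$ to which some target gives positive probability, and let
$\bmu(x,a)$ be the vector with entries $\mu_k(a\mid x)$. The coverage of a probability vector
$\theta\in\mathbb R^K$ is
\[
\kappa(\theta)=\operatorname*{ess\,inf}_{(x,a)\in\mathcal S}\bmu(x,a)^\top\theta\in[0,1],
\]
where $P_X$-null sets of contexts are disregarded. A nonzero count vector $N\in\mathbb Z_+^K$ has cost
$C_N=c^\top N$, sample fractions $\theta_N=N/\mathbf 1^\top N$, and normalized design $z_N=N/C_N$. The
last of these belongs to $\mathcal C=\{z\in\mathbb R_+^K:c^\top z=1\}$.

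\section{Methodology}\label{sec:method}

This section recalls the procedure of \citet{biswas2026}. Section~\ref{sec:criterion} gives its
objective, and Section~\ref{sec:algorithm} gives the purchasing rule.

\subsection{Design Criterion}\label{sec:criterion}

Fix $\eta,\eta_0>0$ and let $D_N(x,a)=\eta+\bmu(x,a)^\top N$. The regularized variance for target $j$
and its continuous counterpart on $\mathcal C$ are
\[
G_j(N)=\frac{V_j}{\eta_0+\mathbf 1^\top N}+\mathbb E_X\sum_a\frac{W_j(X,a)}{D_N(X,a)},
\qquad
\cG_j(z)=\frac{V_j}{\mathbf 1^\top z}+\mathbb E_X\sum_a\frac{W_j(X,a)}{\bmu(X,a)^\top z}.
\]
Terms with $W_j=0$ are omitted, and $\cG_j$ may be infinite. Write $G=\max_jG_j$ and
$\cG=\max_j\cG_j$.

\begin{asu}\label{ass:pooled}
The function $\cG$ attains its minimum $\cG^\star$ over $\mathcal C$ at a point $z^\star$ for which
$\theta^\star=z^\star/\mathbf 1^\top z^\star$ has coverage $\kappa(\theta^\star)\ge\kappa_\star>0$.
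\end{asu}

\subsection{Algorithm}\label{sec:algorithm}

Let $N_t$ be the count vector after $t$ purchases, $C_t=c^\top N_t$, and $\theta_t=N_t/t$. The gain
for target $j$ from one more observation of logger $k$ is $\Delta_{j,k}(N)=G_j(N)-G_j(N+e_k)$. At time
$t$ the algorithm has estimates $\widehat G_{j,t}$ of $G_j(N_t)$ and $\widehat\Delta_{j,k,t}$ of
$\Delta_{j,k}(N_t)$. Only their accuracy will matter, so we leave their construction unspecified. Given
$\rho_0>0$ and $0<\alpha<1$, define the temperature, the weights, and the indices by
\[
\tau_t=\rho_0C_t^{-1-\alpha},
\qquad
\widehat\omega_{j,t}=\frac{\exp(\widehat G_{j,t}/\tau_t)}{\sum_i\exp(\widehat G_{i,t}/\tau_t)},
\qquad
\widehat S_{t,k}=\frac1{c_k}\sum_j\widehat\omega_{j,t}\widehat\Delta_{j,k,t}.
\]
In the notation of \citet{biswas2026}, $\tau_t=\rho_t/C_t$.

Adaptive Greedy starts with $n_0\ge K$ observations, divided equally among the loggers. Given
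$\chi_0>0$ and $0<\upsilon<1$, step $t\ge n_0$ is of one of two kinds.
\begin{itemize}[topsep=2pt,itemsep=1pt]
\item If $\kappa(\theta_t)<\chi_0t^{-\upsilon}$, the step is \emph{forced}, and it buys from an
affordable logger with the smallest count.
\item Otherwise the step is \emph{greedy}, and it buys from an affordable logger that maximizes
$\widehat S_{t,k}$.
\end{itemize}
With budget $B$, the run ends when the remaining money is less than $c_{\min}$. We write $N^B$ for its
final count vector, $\widehat z_B=z_{N^B}$, and $\widehat\theta_B=\theta_{N^B}$.

From now on, quantities indexed by $t$ refer to the \emph{infinite-budget run}, which has $B=\infty$.
As in \citet{biswas2026}, all runs share their observations and tie-breaking. The run with budget $B$
thus agrees with the infinite-budget run for as long as it can afford every logger.

\section{Theory}\label{sec:theory}

In this section we state the remaining assumptions, the one-step inequality behind our argument, and
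the convergence theorem. The proofs are in Appendices~\ref{app:theory} and \ref{app:technical}. The
first of the two assumptions identifies the optimal design, and the second specifies the accuracy of
the estimates.

\begin{asu}\label{ass:identifiability}
There is $\lambda>0$ such that, for every $j$ and every $h\in\mathbb R^K$ with $c^\top h=0$,
\[
V_j(\mathbf 1^\top h)^2+\mathbb E_X\sum_aW_j(X,a)\{\bmu(X,a)^\top h\}^2\ge\lambda\|h\|_2^2 .
\]
\end{asu}

\begin{asu}\label{ass:nuisance}
For some deterministic $r_t\to0$, with probability one the bounds
\[
|\widehat G_{j,t}-G_j(N_t)|\le r_t/C_t,
\qquad
|\widehat\Delta_{j,k,t}-\Delta_{j,k}(N_t)|\le r_t/C_t^2
\]
hold for all $j$ and $k$ from some time on.
\end{asu}

Our conditions on the tuning constants are
\begin{equation}\label{eq:tuning}
0<\alpha<1,\qquad 0<\upsilon<\frac{1-\alpha}{2},\qquad t^\alpha r_t\to0 .
\end{equation}

The idea is to measure progress by precision, that is, by reciprocal variance. Spending $C$ on the
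optimal design yields precision $C/\cG^\star$, so a purchase of cost $c_k$ ought to add
$c_k/\cG^\star$. We make this precise for the smoothed worst-target variance
\[
F_t=\tau_t\log\sum_{j=1}^M\exp\{G_j(N_t)/\tau_t\}\ \ge\ G(N_t).
\]
The shortfall at step $t$ is controlled by
\begin{equation}\label{eq:eps}
\varepsilon_t=
\begin{cases}
1,&\text{if step $t$ is forced},\\
t^{-\alpha}+t^{\alpha-1}\kappa(\theta_t)^{-2}+t^\alpha r_t,&\text{if step $t$ is greedy}.
\end{cases}
\end{equation}
By the definition of a greedy step, the middle term is at most $\chi_0^{-2}t^{\alpha+2\upsilon-1}$.
Hence \eqref{eq:tuning} implies that $\varepsilon_t\to0$ along the greedy steps.

\begin{proposition}\label{prop:step}
Under Assumptions~\ref{ass:known}--\ref{ass:nuisance} and \eqref{eq:tuning}, there is a constant $A$
such that, almost surely, every sufficiently large $t$ satisfies
\begin{equation}\label{eq:step}
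\frac1{F_{t+1}}-\frac1{F_t}\ \ge\ \frac{C_{t+1}-C_t}{\cG^\star}-A\varepsilon_t .
\end{equation}
\end{proposition}

Both differences in \eqref{eq:step} telescope. The relative loss of precision after $t$ purchases is
therefore bounded by the average shortfall, and this leads to the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:known}--\ref{ass:nuisance} and \eqref{eq:tuning}, the following hold almost
surely.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item As $B\to\infty$, $\widehat z_B\to z^\star$ and $\widehat\theta_B\to\theta^\star$. The
infinite-budget run has finitely many forced steps.
\item If also $r_t=O(t^{-\beta_r})$ with $\beta_r>\alpha$, and
$\beta=\min\{\alpha,1-\alpha,\beta_r-\alpha\}$, then
\[
\cG(\widehat z_B)-\cG^\star=O(B^{-\beta}),
\qquad
\|\widehat\theta_B-\theta^\star\|_2=O(B^{-\beta/2}).
\]
\end{enumerate}
\end{thm}

This contains Theorem~4.1 of \citet{biswas2026}, which has the same four assumptions and the same
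conclusions. That theorem requires $\upsilon<(1-\alpha)/4$ and $t^{\alpha+2\upsilon}r_t\to0$, both of
which are stronger than their counterparts in \eqref{eq:tuning}. It also requires
$\chi_0\le\kappa(\mathbf 1/K)/8$ and $n_0\ge4K$, which are not needed here.

\section{Discussion}\label{sec:discussion}

We have derived the convergence of Adaptive Greedy from a lower bound on the precision added by each
purchase. The bound needs coverage only at greedy steps, where the algorithm has just tested it. The
central limit theorem of \citet[Theorem~4.2]{biswas2026} uses their design theorem only through
$\widehat\theta_B\to\theta^\star$. It therefore also holds under \eqref{eq:tuning}, with their
additional assumption on the final regression.

Two matters lie outside this paper. First, Assumption~\ref{ass:nuisance} is a hypothesis, as it is in
the original theorem, and it has to be checked for each choice of estimators. Restrictions on $\chi_0$
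and $n_0$ can still be useful for that purpose. Second, we have not determined whether the exponent
$\beta$ is sharp.

\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Notation and Overview}\label{app:notation}

It is convenient to write the two terms of each criterion as one integral. Add a point $\partial$ to
$\mathcal S$, call the result $\Omega$, and set $\bmu(\partial)=\mathbf 1$ and
$D_N(\partial)=\eta_0+\mathbf 1^\top N$. Let $\nu_j$ be the measure on $\Omega$ defined by
$\int f\,d\nu_j=V_jf(\partial)+\mathbb E_X\sum_aW_j(X,a)f(X,a)$. Since $D_{N+e_k}=D_N+\mu_k$,
\begin{equation}\label{eq:integrals}
G_j(N)=\int\frac{d\nu_j}{D_N},
\qquad
\cG_j(z)=\int\frac{d\nu_j}{\bmu^\top z},
\qquad
\Delta_{j,k}(N)=\int\frac{\mu_k\,d\nu_j}{D_N(D_N+\mu_k)}\ge0 .
\end{equation}
Assumption~\ref{ass:identifiability} reads $\int(\bmu^\top h)^2d\nu_j\ge\lambda\|h\|_2^2$ for
$c^\top h=0$. As $K\ge2$, each $\nu_j$ is nonzero, and it is finite by Assumption~\ref{ass:known}. With
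$\bar\eta=\max\{\eta,\eta_0\}$, the following hold $\nu_j$-almost everywhere for each $z\in\mathcal C$,
because $1/c_{\max}\le\mathbf 1^\top z\le1/c_{\min}$:
\begin{equation}\label{eq:pointwise}
\bmu^\top N\le D_N\le\bmu^\top N+\bar\eta,
\qquad
\frac{\kappa(z/\mathbf 1^\top z)}{c_{\max}}\le\bmu^\top z\le\frac1{c_{\min}} .
\end{equation}
In particular, $0<\cG^\star<\infty$. We use $c_{\min}t\le C_t\le c_{\max}t$ without comment, and we fix
a sample path on which the bounds of Assumption~\ref{ass:nuisance} eventually hold.

Appendix~\ref{app:theory} proves the theorem and then the proposition. The one lemma that the theorem
needs is deterministic, and its proof is in Appendix~\ref{app:technical}.

\section{Proofs for Section~\ref{sec:theory}}\label{app:theory}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma reduces every claim to an upper bound on $C_NG(N)$.

\begin{lemma}\label{lem:near}
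Under Assumptions~\ref{ass:known}--\ref{ass:identifiability}, there are positive constants $\delta_0$
and $A'$ with the following property. If a nonzero count vector $N$ satisfies
$C_NG(N)\le\cG^\star+\delta$ with $1/C_N\le\delta\le\delta_0$, then $\kappa(\theta_N)\ge\kappa_\star/2$
and
\[
\max\big\{\|z_N-z^\star\|_2^2,\ \|\theta_N-\theta^\star\|_2^2,\ \cG(z_N)-\cG^\star\big\}\le A'\delta .
\]
\end{lemma}

We first count the forced steps. Since $N_s\ge(\min_kN_{s,k})\theta^\star$ coordinatewise, we have
$s\kappa(\theta_s)\ge\kappa_\star\min_kN_{s,k}$. A forced step $s\le t$ therefore increments a count
that is below $\chi_0t^{1-\upsilon}/\kappa_\star$, and there can be at most
$K(1+\chi_0t^{1-\upsilon}/\kappa_\star)=o(t)$ such steps. As $\varepsilon_s\to0$ along the greedy steps,
\[
\bar\varepsilon_t:=\frac1t\Big(1+\sum_{s=n_0}^{t-1}\varepsilon_s\Big)\longrightarrow0 .
\]

Now sum \eqref{eq:step}, starting from a time after which it always holds. With constants that may
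depend on the path, we get $1/F_t\ge C_t/\cG^\star-O(t\bar\varepsilon_t)$. Since $G(N_t)\le F_t$ and
$\bar\varepsilon_t\to0$,
\begin{equation}\label{eq:value}
C_tG(N_t)\le\cG^\star+O(\bar\varepsilon_t).
\end{equation}
Because $\bar\varepsilon_t\ge1/t$, Lemma~\ref{lem:near} applies to $N_t$ for large $t$, with $\delta$ a
constant multiple of $\bar\varepsilon_t$. Thus $\kappa(\theta_t)\ge\kappa_\star/2>\chi_0t^{-\upsilon}$
for all large $t$, and only finitely many steps are forced.

For a large budget $B$, let $t_B$ be the first $t$ with $C_t>B-c_{\max}$, so that $t_B$ has exact order
$B$. Every logger is affordable before time $t_B$, and hence $N^B\ge N_{t_B}$ coordinatewise. Since $G$
is nonincreasing and $C_{t_B}\le C_{N^B}\le B$, \eqref{eq:value} gives
\[
C_{N^B}G(N^B)\le(C_{t_B}+c_{\max})\,G(N_{t_B})\le\cG^\star+O(\bar\varepsilon_{t_B}).
\]
By Lemma~\ref{lem:near}, the quantities $\|\widehat z_B-z^\star\|_2^2$,
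$\|\widehat\theta_B-\theta^\star\|_2^2$, and $\cG(\widehat z_B)-\cG^\star$ are all
$O(\bar\varepsilon_{t_B})$. This completes part (i).

For part (ii), all late steps are greedy and have $\kappa(\theta_t)\ge\kappa_\star/2$, so \eqref{eq:eps}
gives $\varepsilon_t=O(t^{-\beta})$. As $0<\beta<1$, it follows that
$\bar\varepsilon_{t_B}=O(B^{-\beta})$, which yields both rates. \qed

\subsection{Proof of Proposition~\ref{prop:step}}

For $y\in\mathbb R^M$ and $\tau>0$, let $L_\tau(y)=\tau\log\sum_je^{y_j/\tau}$, and let $p_\tau(y)$ be
the probability vector with entries $\exp[\{y_j-L_\tau(y)\}/\tau]$. We use the Gibbs variational formula
\begin{equation}\label{eq:gibbs}
L_\tau(y)=\max_w\{w^\top y+\tau H(w)\},\qquad\text{with the maximum attained at }w=p_\tau(y).
\end{equation}
Here $w$ ranges over probability vectors, and $H(w)=-\sum_jw_j\log w_j$ lies in $[0,\log M]$. The
formula holds because $L_\tau(y)-w^\top y-\tau H(w)$ is $\tau$ times the relative entropy of $w$ with
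respect to $p_\tau(y)$. It shows that $L_\tau(y)$ is nondecreasing in $\tau$ and in each $y_j$, and that
$|L_\tau(y)-L_\tau(y')|\le\|y-y'\|_\infty$. The last bound gives, coordinatewise,
\begin{equation}\label{eq:weights}
p_\tau(y')\ge\exp(-2\|y-y'\|_\infty/\tau)\,p_\tau(y).
\end{equation}

Neither $\tau_t$ nor any $G_j(N_t)$ increases with $t$, so $0<F_{t+1}\le F_t$ at every step. This proves
\eqref{eq:step} at forced steps, provided that $A\ge c_{\max}/\cG^\star$.

Consider a greedy step $t$ that buys from logger $k$. We take $t$ large, so that the bounds of
Assumption~\ref{ass:nuisance} hold and $\varepsilon_t$ is small. The implied constants below depend only
on the model and the tuning constants. Write $\tau=\tau_t$, $D=D_{N_t}$, and $d=t\kappa(\theta_t)>0$, and
form the $M$-vectors
\[
y=\big(G_j(N_t)\big)_j,\qquad
\widehat y=(\widehat G_{j,t})_j,\qquad
\Delta_\ell=\big(\Delta_{j,\ell}(N_t)\big)_j,\qquad
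\widehat\omega=p_\tau(\widehat y)=(\widehat\omega_{j,t})_j .
\]
By \eqref{eq:pointwise}, $d\le D\le t+\bar\eta$. Hence $F_t\ge y_1\ge\nu_1(\Omega)/(t+\bar\eta)$, and so
$1/t=O(F_t)$. This lets us express additive errors as relative ones.

First, the weights favor targets with large variance. By \eqref{eq:gibbs},
$\widehat\omega^\top\widehat y\ge L_\tau(\widehat y)-\tau\log M$. Replacing $\widehat y$ by $y$ changes
each side by at most $r_t/C_t$. Since $\tau+r_t/C_t=O(\varepsilon_t/t)$,
\begin{equation}\label{eq:mean}
\widehat\omega^\top y\ge F_t-\tau\log M-2r_t/C_t\ge\{1-O(\varepsilon_t)\}F_t>0 .
\end{equation}

Second, the gains are large when averaged against $z^\star$. Since $D+\mu_\ell\le(1+1/d)D$,
\eqref{eq:integrals} and the Cauchy--Schwarz inequality give, for each $j$,
\begin{equation}\label{eq:cs}
\Big(1+\frac1d\Big)\sum_\ell z_\ell^\star\Delta_{j,\ell}(N_t)
\ge\int\frac{\bmu^\top z^\star}{D^2}\,d\nu_j
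\ge\frac{\big(\int D^{-1}d\nu_j\big)^2}{\int(\bmu^\top z^\star)^{-1}d\nu_j}
\ge\frac{y_j^2}{\cG^\star}.
\end{equation}

Third, the chosen logger does nearly as well as this average. The numbers $c_\ell z_\ell^\star$ sum to
one, so $\widehat S_{t,k}\ge\sum_\ell c_\ell z_\ell^\star\widehat S_{t,\ell}$. Each $\widehat S_{t,\ell}$
differs from $\widehat\omega^\top\Delta_\ell/c_\ell$ by at most
$r_t/(c_{\min}C_t^2)=O(\varepsilon_tF_t^2)$. Therefore
\begin{equation}\label{eq:gain}
\frac{\widehat\omega^\top\Delta_k}{c_k}
\ge\sum_\ell z_\ell^\star\,\widehat\omega^\top\Delta_\ell-O(\varepsilon_tF_t^2)
\ge\{1-O(\varepsilon_t)\}\frac{F_t^2}{\cG^\star}.
\end{equation}
The last inequality combines \eqref{eq:cs}, the bound
$\sum_j\widehat\omega_jy_j^2\ge(\widehat\omega^\top y)^2$, \eqref{eq:mean}, and $1/d\le\varepsilon_t$.

Finally, the weighted gain is passed on to $F_t$. After the purchase, the variances form the vector
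$y'=y-\Delta_k$. By \eqref{eq:integrals}, $\|\Delta_k\|_\infty\le\max_j\nu_j(\Omega)/d^2$, and so
\[
\frac{\|y'-\widehat y\|_\infty}{\tau}
=O\Big\{t^{1+\alpha}\Big(\frac1{d^2}+\frac{r_t}{t}\Big)\Big\}=O(\varepsilon_t).
\]
In \eqref{eq:gibbs}, the vector $w=p_\tau(y')$ is optimal for $y'$ and feasible for $y$. Using this, and
then \eqref{eq:weights} with $\Delta_k\ge0$, we obtain
\[
F_t-F_{t+1}\ge L_\tau(y)-L_\tau(y')\ge p_\tau(y')^\top\Delta_k
\ge\{1-O(\varepsilon_t)\}\,\widehat\omega^\top\Delta_k .
\]
Together with \eqref{eq:gain} and $F_{t+1}\le F_t$, this gives
\[
\frac1{F_{t+1}}-\frac1{F_t}\ge\frac{F_t-F_{t+1}}{F_t^2}\ge\{1-O(\varepsilon_t)\}\frac{c_k}{\cG^\star},
\]
which is \eqref{eq:step}, since $c_k=C_{t+1}-C_t\le c_{\max}$. \qed

\section{Proof of Lemma~\ref{lem:near}}\label{app:technical}

We take $\delta_0\le1$, and the implied constants do not depend on $N$ or $\delta$. The plan is to absorb
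the regularization by adding a fixed multiple of $z^\star$ to $N$. Put $C=C_N$,
$b=\bar\eta c_{\max}/\kappa_\star$, and
\[
v=\frac{N+bz^\star}{C+b}\in\mathcal C,\qquad u=\bmu^\top v,\qquad u^\star=\bmu^\top z^\star .
\]
By \eqref{eq:pointwise}, $bu^\star\ge\bar\eta$, and hence $D_N\le(C+b)u$. It follows that
\[
\cG(v)\le(C+b)G(N)\le(1+b\delta)(\cG^\star+\delta)=\cG^\star+O(\delta).
\]
Both $u$ and $u^\star$ lie in $(0,1/c_{\min}]$ almost everywhere, so
\[
\frac1u+\frac1{u^\star}-\frac4{u+u^\star}
=\frac{(u-u^\star)^2}{uu^\star(u+u^\star)}
\ge\frac{c_{\min}^3}{2}(u-u^\star)^2 .
\]
The midpoint $m=(v+z^\star)/2$ belongs to $\mathcal C$, so $\cG_j(m)\ge\cG^\star$ for some $j$. Integrate
the last display against this $\nu_j$, and apply Assumption~\ref{ass:identifiability} to $h=v-z^\star$:
\[
\frac{c_{\min}^3\lambda}{2}\|v-z^\star\|_2^2
\le\cG_j(v)+\cG_j(z^\star)-2\cG_j(m)
\le\cG(v)-\cG^\star=O(\delta).
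\]
Since $z_N-z^\star=(1+b/C)(v-z^\star)$, we get $\|z_N-z^\star\|_2^2=O(\delta)$. The map
$z\mapsto z/\mathbf 1^\top z$ is Lipschitz on the bounded set $\mathcal C$, on which its denominator is at
least $1/c_{\max}$. Thus $\|\theta_N-\theta^\star\|_2^2=O(\delta)$ as well.

The entries of $\bmu$ lie in $[0,1]$, so
$\kappa(\theta_N)\ge\kappa_\star-\|\theta_N-\theta^\star\|_1$, which is at least $\kappa_\star/2$ if
$\delta_0$ is small enough. Then \eqref{eq:pointwise} gives $\bmu^\top N\ge C\bar\eta/(2b)$, and hence
$D_N\le(1+2b\delta)\,\bmu^\top N$. We conclude that
\[
\cG(z_N)\le(1+2b\delta)\,C\,G(N)\le\cG^\star+O(\delta),
\]
which is the remaining bound. \qed

\end{document}
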